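\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm,nohead]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sharp global convergence and a superlinear correction of a BFGS-type method based on function information for nonconvex multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
The method MFQNMO of Yang, Deng and Tang uses one BFGS matrix for all objectives. Its global convergence on nonconvex problems was proved under the hypothesis $aI\preceq B_k\preceq bI$. We show that the method has a Pareto critical accumulation point as soon as $B_k\succeq a_kI$ for a nonincreasing sequence with $\sum a_k^2=\infty$. No upper bound is needed. The condition is sharp: for every such sequence with $\sum a_k^2<\infty$, the method can fail on a biobjective problem in the plane. We then correct the method so that no hypothesis on the matrices remains. The corrected method stores one matrix and decreases every objective at every step. All its accumulation points are Pareto critical, and it finds an $\varepsilon$-critical point in $O(\varepsilon^{-2})$ iterations. It converges Q-superlinearly whenever one accumulation point satisfies the strong second-order sufficient condition and the Hessians are H\"older continuous there. The multipliers may be nonunique, and the Hessians and all their weighted averages may be indefinite.

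\vspace{8pt}
\noindent{\bf Keywords:} Nonconvex multiobjective optimization, BFGS method, Global convergence, Counterexample, Superlinear convergence.

\vspace{8pt}
\noindent{\bf AMS subject classifications:} 90C29, 90C53, 65K05.

\section{Introduction}

This paper concerns the problem
\begin{equation}
\min_{x\in\R^n} f(x)=(f_1(x),\ldots,f_m(x))^\top, \tag{MOP}\label{MOP}
\end{equation}
where the $f_i$ are continuously differentiable and need not be convex. A descent method for \eqref{MOP} improves all objectives at each step and needs no weights from the user. The basic examples are the steepest descent method \cite{FS}, which finds an $\varepsilon$-critical point in $O(\varepsilon^{-2})$ iterations \cite{FVV}, and the Newton method \cite{FGS}.

Quasi-Newton methods for \eqref{MOP} are of two kinds. The first kind keeps one matrix per objective. Prudente and Souza \cite{PS} combined this approach with the shifted secant equation of Li and Fukushima \cite{LF}. Without convexity or bounds on the matrices, they proved that some accumulation point is Pareto critical. Their superlinear rate requires every Hessian $\nabla^2f_i(x^*)$ to be positive definite.

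The second kind keeps one common matrix \cite{AP,LM}. It is cheaper, but less is known about it. Chen, Li and Yang \cite{CLY} proved global convergence for matrices with uniform upper and lower bounds. They also showed that a componentwise line search can reject the unit step near a solution. Their superlinear result therefore uses a nonmonotone line search, and it assumes the Dennis--Mor\'e condition. It was noted in \cite[Remark 3.3]{CTY} that global convergence with that line search had not been established. The recent superlinear theorem of Chen and Yang \cite[Theorem 3.1]{CY} assumes unit steps, the Dennis--Mor\'e condition and a positive definite weighted Hessian.

Yang, Deng and Tang \cite{YDT} proposed the common-matrix method MFQNMO, in which the secant equation is shifted by the latest decrease in function value. Their main result \cite[Theorem 4.2]{YDT} is global convergence without convexity, provided that
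\begin{equation}\label{old}
aI\preceq B_k\preceq bI\quad\text{for all }k\text{ and some }0<a\le b.
\end{equation}
The method does not enforce \eqref{old}. We ask how much of \eqref{old} is needed, and whether a descent method with one matrix can converge globally and superlinearly without it. Our answers are as follows.

\begin{itemize}
\item For the unchanged MFQNMO, the upper bound can be deleted and the lower bound may decay. If $B_k\succeq a_kI$ with $a_k$ nonincreasing and $\sum a_k^2=\infty$, then some accumulation point is Pareto critical, and we obtain a rate. Theorem \ref{thm:global} contains \cite[Theorem 4.2]{YDT}.
\item The condition $\sum a_k^2=\infty$ is sharp, and the upper bound alone does not suffice (Theorem \ref{thm:sharp}). Moreover, the superlinear rate asserted in \cite[Theorem 4.6]{YDT} fails for two strongly convex quadratics (Proposition \ref{prop:linear}). An unconditional theorem thus requires a change in the method.
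\item We give a corrected method, CFQNMO, all of whose accumulation points are Pareto critical, with complexity $O(\varepsilon^{-2})$ (Theorem \ref{thm:cglobal}). It converges Q-superlinearly under the strong second-order sufficient condition (Theorem \ref{thm:super}). Nothing is assumed about its matrices or step sizes. Compared with \cite{PS}, it stores one matrix instead of $m$, controls every accumulation point, and allows indefinite Hessians.
\end{itemize}

Sect.~\ref{sec:prelim} collects notation and classical tools, and Sect.~\ref{sec:descent} recalls steepest descent and MFQNMO. Sect.~\ref{sec:MFQNMO} analyzes the unchanged method and Sect.~\ref{sec:CFQNMO} the corrected one. Sect.~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

Inequalities between vectors are componentwise. We use the following notation.
\begin{itemize}
\item $[m]=\{1,\ldots,m\}$, $\one=(1,\ldots,1)^\top$ and $\Delta_m=\{\lambda\in\R^m:\lambda\ge0,\ \one^\top\lambda=1\}$.
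\item $f_\lambda=\sum_i\lambda_if_i$, and $Jf(x)\in\R^{m\times n}$ is the Jacobian, so that $\nabla f_\lambda(x)=Jf(x)^\top\lambda$.
\item $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_B^2=x^\top Bx$ for $B\succ0$.
\item $\D(x,d)=\max_i\nabla f_i(x)^\top d$ and $\omega(x)=\min_{\lambda\in\Delta_m}\|\nabla f_\lambda(x)\|$.
\item Along a sequence $\{x_k\}$, we write $J_k=Jf(x_k)$ and $\omega_k=\omega(x_k)$.
\end{itemize}

\begin{definition}\cite{FS}
A point $x$ is Pareto critical if $\D(x,d)\ge0$ for all $d$, or equivalently if $\omega(x)=0$. It is weakly Pareto optimal if no $x'$ satisfies $f(x')<f(x)$.
\end{definition}

The function $\omega$ is continuous, and we call $x$ $\varepsilon$-critical if $\omega(x)\le\varepsilon$. For convex $f$, Pareto criticality and weak Pareto optimality coincide \cite[Theorem 3.1]{FGS}. The next two lemmas are classical.

\begin{lemma}\label{lem:tools}
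\begin{itemize}
\item[(i)] (Farkas) The system $Aw\le b$ is solvable if and only if $\lambda^\top b\ge0$ for every $\lambda\ge0$ with $A^\top\lambda=0$.
\item[(ii)] (Hoffman \cite{Hof}) For each matrix $A$ there is a constant $C_A$ such that, whenever $Aw\le b$ is solvable, every $w'$ lies within distance $C_A\|(Aw'-b)_+\|$ of a solution.
\item[(iii)] (Finsler) If $P\succeq0$ and the symmetric matrix $G$ is positive definite on $\ker P$, then $G+cP\succ0$ for all large $c$.
\item[(iv)] (Carleman) If $z_k\ge0$, then $\sum_{N\ge1}(z_0\cdots z_{N-1})^{1/N}\le \mathrm{e}\sum_{k\ge0}z_k$.
\end{itemize}
\end{lemma}

\begin{lemma}\cite{BN}\label{lem:bfgs}
Let $B\succ0$ and $\gamma^\top s>0$. The matrix
\[
B^+=\mathcal U(B,s,\gamma):=B-\frac{Bss^\top B}{s^\top Bs}+\frac{\gamma\gamma^\top}{\gamma^\top s}
\]
is positive definite, $B^+s=\gamma$, and
\begin{gather}
\tr B^+=\tr B-\frac{\|Bs\|^2}{s^\top Bs}+\frac{\|\gamma\|^2}{\gamma^\top s},\qquad
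\det B^+=\frac{\gamma^\top s}{s^\top Bs}\det B,\label{trdet}\\
(B^+)^{-1}=\Big(I-\frac{s\gamma^\top}{\gamma^\top s}\Big)B^{-1}\Big(I-\frac{\gamma s^\top}{\gamma^\top s}\Big)+\frac{ss^\top}{\gamma^\top s}.\label{inv}
\end{gather}
\end{lemma}

We keep the hypotheses that \cite{YDT} places on the objectives.

\begin{assumption}\label{ass:basic}
The level set $\mathcal L=\{x:f(x)\le f(x_0)\}$ is bounded, and each $\nabla f_i$ is $L$-Lipschitz continuous.
\end{assumption}

We put $F_0=\max_{i\in[m]}\max_{x\in\mathcal L}(f_i(x_0)-f_i(x))$.

\section{Descent methods for MOPs}\label{sec:descent}

\subsection{Steepest descent and common-matrix directions}

Given $x$ and $B\succ0$, the minimizer of $\D(x,d)+\frac12\|d\|_B^2$ is
\begin{equation}\label{dir}
d=-B^{-1}\nabla f_\lambda(x),\qquad\text{where }\lambda\text{ minimizes }\|\nabla f_\lambda(x)\|_{B^{-1}}^2\text{ over }\Delta_m .
\end{equation}
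The optimality conditions for $\lambda$ read
\begin{equation}\label{kkt}
\nabla f_i(x)^\top d\le-\|d\|_B^2\quad(i\in[m]),\qquad\text{with equality if }\lambda_i>0.
\end{equation}
In particular, $\D(x,d)=-\|d\|_B^2$. The choice $B=I$ gives the steepest descent direction $d_{SD}(x)$, for which $\|d_{SD}(x)\|=\omega(x)$ and $\D(x,d_{SD}(x))=-\omega(x)^2$.

\subsection{The method of Yang, Deng and Tang (MFQNMO)}

We state the method with stopping tolerance zero.

\begin{algo}[MFQNMO \cite{YDT}]\label{alg:1}
Choose $x_0$, $B_0\succ0$ and $0<\sigma_1<\sigma_2<1$. For $k=0,1,\ldots$:
\begin{description}
\item[Step 1.] Compute $\lambda_k$ and $d_k$ from \eqref{dir} with $(x,B)=(x_k,B_k)$. Stop if $d_k=0$.
\item[Step 2.] Set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k>0$ satisfies the Wolfe conditions
\begin{align}
f(x_k+\alpha_kd_k)&\le f(x_k)+\sigma_1\alpha_k\D(x_k,d_k)\one,\label{w1}\\
\D(x_k+\alpha_kd_k,d_k)&\ge\sigma_2\D(x_k,d_k).\label{w2}
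\end{align}
\item[Step 3.] Put $s_k=x_{k+1}-x_k$, $y_k=\nabla f_{\lambda_k}(x_{k+1})-\nabla f_{\lambda_k}(x_k)$ and
\begin{equation}\label{gamma}
\begin{gathered}
\eta_k=\frac{y_k^\top s_k}{\|s_k\|^2},\qquad
m_k=\max\{-\eta_k,0\}+f_{\lambda_k}(x_k)-f_{\lambda_k}(x_{k+1}),\\
\gamma_k=y_k+m_ks_k .
\end{gathered}
\end{equation}
\item[Step 4.] Set $B_{k+1}=\mathcal U(B_k,s_k,\gamma_k)$.
\end{description}
\end{algo}

Since every objective decreases, $\gamma_k^\top s_k>0$, and all $B_k$ are positive definite. Both algorithms in this paper stop only at a Pareto critical point. We therefore consider infinite runs, for which $\omega_k>0$ for all $k$.

\section{MFQNMO: a sharp condition for global convergence}\label{sec:MFQNMO}

\subsection{Global convergence}

Let $\beta_k$ be the angle between $s_k$ and $B_ks_k$. Define the observed curvatures and their harmonic means by
\[
\kappa_k=\frac{\gamma_k^\top s_k}{\|s_k\|^2},\qquad
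\bar\kappa_N=\Big(\frac1N\sum_{k<N}\frac1{\kappa_k}\Big)^{-1}.
\]
We start with the usual Zoutendijk estimate.

\begin{lemma}\label{lem:zout}
Under Assumption \ref{ass:basic}, $Z:=\sum_k\omega_k^2\cos^2\beta_k\le LF_0/(\sigma_1(1-\sigma_2))$.
\end{lemma}
\begin{proof}
By \eqref{w2},
\[
(1-\sigma_2)|\D(x_k,d_k)|\le\D(x_{k+1},d_k)-\D(x_k,d_k)\le L\alpha_k\|d_k\|^2 .
\]
Also $|\D(x_k,d_k)|=\|d_k\|\|B_kd_k\|\cos\beta_k\ge\|d_k\|\omega_k\cos\beta_k$. Hence \eqref{w1} gives
$f_i(x_k)-f_i(x_{k+1})\ge\sigma_1(1-\sigma_2)L^{-1}\omega_k^2\cos^2\beta_k$. Now sum over $k$.
\end{proof}

The next lemma is a version of the trace and determinant argument of Powell \cite{Pow} and of Byrd and Nocedal \cite{BN} in which the curvatures may tend to zero.

\begin{lemma}\label{lem:cos}
Under Assumption \ref{ass:basic}, there is $c>0$ such that $\prod_{k<N}\cos^2\beta_k\ge(c\bar\kappa_N^2)^N$ for every $N\ge1$ with $\bar\kappa_N\ge1/N$.
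\end{lemma}
\begin{proof}
From \eqref{gamma}, $\|\gamma_k\|\le\Gamma\|s_k\|$ with $\Gamma=2L+F_0$. In particular $\bar\kappa_N\le\Gamma$. Put $q_k=s_k^\top B_ks_k/\|s_k\|^2$ and $t_k=\|B_ks_k\|^2/s_k^\top B_ks_k$, so that $\cos^2\beta_k=q_k/t_k$. The trace formula gives
\[
\sum_{k<N}t_k+\tr B_N\le\tr B_0+\frac{\Gamma^2N}{\bar\kappa_N}\le(N+n)\frac{C_0}{\bar\kappa_N},\qquad C_0=\Gamma\tr B_0+\Gamma^2 .
\]
Apply the arithmetic--geometric mean inequality to $t_0,\ldots,t_{N-1}$ together with the $n$ eigenvalues of $B_N$. It gives $\det B_N\prod_{k<N}t_k\le(C_0/\bar\kappa_N)^{N+n}$. The determinant formula gives
\[
\det B_N\prod_{k<N}q_k=\det B_0\prod_{k<N}\kappa_k\ge\bar\kappa_N^N\det B_0 .
\]
Dividing, we obtain $\prod_{k<N}\cos^2\beta_k\ge C_0^{-N-n}\bar\kappa_N^{2N+n}\det B_0$. It remains to use $\bar\kappa_N^n\ge N^{-n}\ge \mathrm{e}^{-nN}$.
\end{proof}

We replace \eqref{old} by the following condition.

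\begin{assumption}\label{ass:lower}
$B_k\succeq a_kI$ for all $k$, where $\{a_k\}$ is positive and nonincreasing, and $\sum_ka_k^2=\infty$.
\end{assumption}

\begin{theorem}\label{thm:global}
Let Assumption \ref{ass:basic} hold. Every infinite run of Algorithm \ref{alg:1} satisfies
\begin{equation}\label{main}
\sum_{N\ge1}\bar\kappa_N^2\,(\omega_0\omega_1\cdots\omega_{N-1})^{2/N}<\infty .
\end{equation}
If Assumption \ref{ass:lower} also holds, then:
\begin{itemize}
\item[(i)] $\liminf_k\omega_k=0$, some accumulation point is Pareto critical, and
\[
\min_{k<N}\omega_k=o\Big(\frac1{a_N\sqrt N}\Big).
\]
\item[(ii)] If $a_k=a(k+1)^{-p}$ with $0\le p<1/2$, then for each $\varepsilon>0$ the set $\{k:\omega_k\ge\varepsilon\}$ has upper density at most $2p$. In particular, it has density zero if $B_k\succeq aI$.
\item[(iii)] An accumulation point is Pareto critical if the condition numbers of $B_k$ are bounded along some subsequence converging to it. If $f$ is convex, every accumulation point is Pareto critical.
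\end{itemize}
\end{theorem}
\begin{proof}
The sequence $\{\omega_k\}$ is bounded, so the terms of \eqref{main} with $\bar\kappa_N<1/N$ have a finite sum. By Lemma \ref{lem:cos}, each other term is at most $c^{-1}(\prod_{k<N}\omega_k^2\cos^2\beta_k)^{1/N}$. By Carleman's inequality, these terms sum to at most $\mathrm{e}Z/c$.

(i) Since $B_{k+1}s_k=\gamma_k$, we have $\kappa_k\ge a_{k+1}$, and so $\bar\kappa_N\ge a_N$. By \eqref{main}, the nonincreasing sequence $a_N^2\min_{k<N}\omega_k^2$ is summable. It is therefore $o(1/N)$. As $\sum a_N^2=\infty$, we also get $\inf_k\omega_k=0$. Since all $\omega_k$ are positive, $\liminf_k\omega_k=0$. Compactness of $\mathcal L$ and continuity of $\omega$ give a critical accumulation point.

(ii) Suppose that $\omega_k\ge\varepsilon$ for $M\ge\varrho N$ indices $k<N$, where $\varrho>0$ is fixed and $N$ is arbitrarily large. The sum of $\cos^2\beta_k$ over these indices is at most $Z/\varepsilon^2$. Lemma \ref{lem:cos} and the arithmetic--geometric mean inequality give
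\[
(ca_N^2)^N\le\prod_{k<N}\cos^2\beta_k\le\Big(\frac{Z}{\varepsilon^2M}\Big)^M .
\]
Taking logarithms yields $\varrho N\ln N\le2pN\ln N+O(N)$. Hence $\varrho\le2p$.

(iii) We have $\cos\beta_k\ge(\|B_k\|\|B_k^{-1}\|)^{-1}$, and $\omega_k\cos\beta_k\to0$ by Lemma \ref{lem:zout}. This proves the first statement. By monotonicity, $f$ takes the same value at all accumulation points. If $f$ is convex, one of them is weakly Pareto optimal by (i), and hence all are.
\end{proof}

\begin{remark}
Under \eqref{old}, parts (i) and (iii) give both conclusions of \cite[Theorem 4.2]{YDT}. The proof of \eqref{main} uses only two facts about $\gamma_k$, namely $\gamma_k^\top s_k>0$ and $\|\gamma_k\|\le\Gamma\|s_k\|$. It therefore remains valid if $(k+1)^{-1/2}$ is added to $m_k$. Then $\bar\kappa_N\ge N^{-1/2}$, and $\liminf_k\omega_k=0$ follows from Assumption \ref{ass:basic} alone.
\end{remark}

\subsection{Sharpness}

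BFGS is known to fail on some nonconvex scalar functions \cite{Dai}. Here we need failure with a prescribed lower bound on the matrices. We place the iterates on a spiral and add corrections with disjoint supports to $\frac12\|x\|^2$. This device, including the way the iterates are separated, appears in the DFP counterexample of Liu, Wang, Wen, Yuan and Zhang \cite{DFP}. Our additional ingredients are an explicit solution of the BFGS recursion and two objectives that take turns being active.

\begin{theorem}\label{thm:sharp}
Let $0<\sigma_1\le1/2$ and $\sigma_1<\sigma_2<1$. Let $\{a_k\}$ be positive and nonincreasing with $\sum_ka_k^2<\infty$. There are a problem with $m=n=2$ satisfying Assumption \ref{ass:basic} and a run of Algorithm \ref{alg:1} such that
\[
B_k\succeq a_kI\quad\text{for all }k,\qquad\liminf_{k\to\infty}\omega_k>0 .
\]
In particular, no accumulation point is Pareto critical. The same statement holds with $B_k\preceq4I$ in place of $B_k\succeq a_kI$.
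\end{theorem}
\begin{proof}
\emph{The iterates.} Put $h_0=1/4$ and $h_{k+1}=\max\{a_{k+1}/(4a_0),\,h_k-h_k^2\}$. By induction,
\begin{equation}\label{h}
h_k\ge\frac{a_k}{4a_0},\qquad \tfrac34h_k\le h_k-h_k^2\le h_{k+1}\le h_k .
\end{equation}
For each $k$, either $h_k^2=h_k-h_{k+1}$ or $h_k\le a_{k+1}/(3a_0)$. Thus $\sum h_k^2<\infty$.

Let $u_k\in\R^2$ be the unit vector with polar angle $h_0+\cdots+h_{k-1}$, and let $u_k^\perp$ be its rotation through $\pi/2$. Define
\[
R_k=\prod_{j<k}\cos h_j,\qquad x_k=R_ku_k,\qquad\ell_k=R_k\sin h_k .
\]
Then $R_k$ decreases from $1$ to a limit $R>0$, and
\begin{equation}\label{geo}
\begin{gathered}
s_k:=x_{k+1}-x_k=\ell_ku_{k+1}^\perp,\qquad R_k^2-R_{k+1}^2=\ell_k^2,\\
x_{k+1}^\top s_k=0,\qquad x_k^\top s_k=-\ell_k^2 .
\end{gathered}
\end{equation}
We claim that
\begin{equation}\label{sep}
\|x_j-x_k\|\ge R^2h_k/16\qquad(j>k).
\end{equation}
Let $S=\sum_{i=k}^{j-1}h_i$, and recall that $\sin t\ge2t/3$ on $[0,1]$. If $S\le1$, then $\|x_j-x_k\|\ge R_k\sin S\ge Rh_k/2$. If $S>1$, then \eqref{h} gives $2\sum_{i=k}^{j-1}h_i^2\ge(h_k-h_j)+h_jS\ge h_k$. Hence
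\[
\|x_j-x_k\|\ge R_k-R_j\ge\frac12\sum_{i=k}^{j-1}\ell_i^2\ge\frac{R^2}8\sum_{i=k}^{j-1}h_i^2\ge\frac{R^2h_k}{16}.
\]

\emph{The matrices.} Let $K=\max\{2,32a_0\}$, and take any numbers $b_k\in[2,K/h_k]$. Define
\[
B_k=b_ku_ku_k^\top+b_{k+1}u_{k+1}u_{k+1}^\top,\qquad
\gamma_k=b_{k+2}(u_{k+2}^\top s_k)u_{k+2},\qquad\alpha_k=b_k\sin^2h_k .
\]
We have $u_k^\top s_k=-\ell_k\sin h_k$, $u_{k+1}^\top s_k=0$ and $u_{k+2}^\top s_k=\ell_k\sin h_{k+1}$. The update with $(s_k,\gamma_k)$ therefore removes $b_ku_ku_k^\top$ and adds $b_{k+2}u_{k+2}u_{k+2}^\top$. Thus
\begin{equation}\label{rec}
B_ks_k=-\alpha_kx_k,\qquad B_{k+1}=\mathcal U(B_k,s_k,\gamma_k).
\end{equation}
The choice $b_k=2$ gives $B_k\preceq4I$. For the choice $b_k=K/h_k$, the smallest eigenvalue of $B_k$ is at least
\[
\frac{\det B_k}{\tr B_k}=\frac{K\sin^2h_k}{h_k+h_{k+1}}\ge\frac{Kh_k}8\ge a_k .
\]

\emph{The objectives.} Put $y_k=\gamma_k-\frac12\ell_k^2s_k$, $w_0=-s_0$ and $w_{k+1}=y_k-s_k$. Since $\|\gamma_k\|\le\frac43Kh_k$, we have $\|w_k\|=O(h_k)$. Since $\gamma_k^\top s_{k+1}=0$ and $s_k^\top s_{k+1}>0$, we have
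\begin{equation}\label{inactive}
w_k^\top s_k<0\qquad(k\ge0).
\end{equation}
Let $\chi$ be a smooth function supported in the unit ball and equal to $1$ near the origin. With $\varrho_k=R^2h_k/48$, set
\begin{gather*}
\varphi_k(x)=\chi\Big(\frac{x-x_k}{\varrho_k}\Big)\,w_k^\top(x-x_k),\\
f_1(x)=\tfrac12\|x\|^2+\sum_{k\text{ odd}}\varphi_k(x),\qquad
f_2(x)=\tfrac12\|x\|^2+\sum_{k\text{ even}}\varphi_k(x).
\end{gather*}
By \eqref{sep}, the $\varphi_k$ have disjoint supports. Uniformly in $x$ and $k$, we have $\varphi_k=O(h_k^2)$, $\nabla\varphi_k=O(h_k)$ and $\nabla^2\varphi_k=O(1)$. Both series therefore converge uniformly together with their gradients, and the gradients of the partial sums have a common Lipschitz constant. Also $f_i(x)=\frac12\|x\|^2$ for $\|x\|\ge2$. Hence Assumption \ref{ass:basic} holds.

\emph{The run.} At $x_k$, both objectives equal $R_k^2/2$. One of them, which we call active, has gradient $x_k$. The other has gradient $x_k+w_k$. The roles are exchanged at $x_{k+1}$.

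Step 1 minimizes the convex function $\|x_k+tw_k\|^2_{B_k^{-1}}$ over $t\in[0,1]$. Its derivative at $0$ is $-2w_k^\top s_k/\alpha_k>0$, by \eqref{rec} and \eqref{inactive}. So $\lambda_k$ puts all its weight on the active objective, and $d_k=s_k/\alpha_k$.

By \eqref{geo}, $\D(x_k,s_k)=-\ell_k^2$, both objectives decrease by $\ell_k^2/2$, and $\D(x_{k+1},s_k)\ge x_{k+1}^\top s_k=0$. Hence $\alpha_k$ satisfies \eqref{w1} and \eqref{w2}.

The gradient of the active objective changes by $x_{k+1}+w_{k+1}-x_k=y_k$. Since $\sin h_{k+1}\ge h_k/2$ and $b_{k+2}\ge2$, we have $\eta_k=b_{k+2}\sin^2h_{k+1}-\ell_k^2/2\ge0$. Thus $m_k=\ell_k^2/2$, and Steps 3 and 4 produce the prescribed $\gamma_k$ and $B_{k+1}$. Finally, $\omega_k\ge R_k-\|w_k\|\to R>0$.
\end{proof}

\begin{remark}
In this run $\D(x_{k+1},s_k)=\max\{0,(\eta_k-1)\ell_k^2\}$ and $\eta_k\to0$. Hence $\D(x_{k+1},d_k)=0$ for large $k$, and imposing the strong Wolfe conditions would not prevent failure.
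\end{remark}

There is also a local obstruction. Rejection of the unit step was observed in \cite[Example 2]{CLY}. In the following example, no admissible step sizes give a superlinear rate. It satisfies all hypotheses of \cite[Theorem 4.6]{YDT}, so that theorem does not hold as stated.

\begin{proposition}\label{prop:linear}
Write $x=(u,v)$, and let $f_1=\frac12(u^2+v^2)$ and $f_2=2((u-1)^2+v^2)$. Take $x_0=(1/2,1/20)$ and $B_0=I$. Every run of Algorithm \ref{alg:1} satisfies $I\preceq B_k\preceq5I$, and the distance from $x_k$ to the Pareto critical set is at least $10^{-k}/20$.
\end{proposition}
\begin{proof}
Every Pareto critical point has $v=0$. The level set lies in the disc $(u-\frac12)^2+v^2\le1/400$. On this disc, both gradients have norm at least $0.45$. For $\lambda=(4-4u,\,u)/(4-3u)\in\Delta_2$,
\begin{equation}\label{vert}
\nabla f_\lambda(x)=\frac4{4-3u}\,(0,v)^\top,\qquad0<\frac4{4-3u}\le1.8 .
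\end{equation}
Hence $\omega_k\le0.1$.

Both Hessians are multiples of $I$, and $F_0<1$. Thus $\gamma_k=\kappa_ks_k$ with $\kappa_k\in[1,5]$. Let $\Pi$ be the orthogonal projector onto $\R s_k$. By \eqref{inv}, $B_{k+1}^{-1}=(I-\Pi)B_k^{-1}(I-\Pi)+\Pi/\kappa_k$. Induction gives $I\preceq B_k\preceq5I$.

It follows from \eqref{dir} that $\|\nabla f_{\lambda_k}(x_k)\|\le\sqrt5\,\omega_k<0.45$. So both components of $\lambda_k$ are positive. By \eqref{kkt}, $\nabla f_1(x_k)^\top s_k=\nabla f_2(x_k)^\top s_k=-p$ for some $p>0$. By \eqref{vert}, $p\le1.8|v_k||v_{k+1}-v_k|$. Since $f_2$ decreases, $2\|s_k\|^2<p$. Therefore $|v_{k+1}-v_k|\le0.9|v_k|$, and $|v_{k+1}|\ge|v_k|/10$.
\end{proof}

\section{CFQNMO: corrected BFGS-type method based on function information for MOPs}\label{sec:CFQNMO}

The following method removes both obstructions. It keeps the common matrix and the shift \eqref{gamma}. In this section $s_k$ is a trial step, which may differ from $x_{k+1}-x_k$.

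\begin{algo}[CFQNMO]\label{alg:2}
Choose $x_0$, $\sigma_0,\sigma_1\in(0,1)$ and $T\ge2n$. Put $T_k=T\mathrm{e}^{\sqrt k}$, $B_0=I$ and $c_0=0$. For $k=0,1,\ldots$:
\begin{description}
\item[Step 1.] Stop if $\omega_k=0$. Otherwise choose $d_k$ with
\begin{equation}\label{safe}
\D(x_k,d_k)\le-\sigma_0\omega_k^2,\qquad\|d_k\|\le\omega_k/\sigma_0 .
\end{equation}
For example, take the MFQNMO direction if it satisfies \eqref{safe}, and $d_{SD}(x_k)$ otherwise. Let $\alpha_k$ be the largest of $1,\frac12,\frac14,\ldots$ that satisfies \eqref{w1}. Put $\hat x_k=x_k+\alpha_kd_k$ and $\tau_k=-\sigma_1\alpha_k\D(x_k,d_k)$.
\item[Step 2.] Compute
\begin{equation}\label{reg}
\lambda_k=\operatorname*{argmin}_{\lambda\in\Delta_m}\ \|J_k^\top\lambda\|_{B_k^{-1}}^2+\omega_k^{3/2}\|\lambda\|^2 .
\end{equation}
Put $s_k=-B_k^{-1}J_k^\top\lambda_k$ and $z_k=x_k+s_k$.
\item[Step 3.] Let $v_k$ be the solution of least norm, if there is one, of
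\begin{equation}\label{corr}
f(z_k)+J_kv\le f(x_k)-\tfrac12\tau_k\one .
\end{equation}
Accept $x_{k+1}=z_k+v_k$ if $v_k$ exists and
\begin{equation}\label{accept}
f(z_k+v_k)\le f(x_k)-\tfrac14\tau_k\one,\qquad\|s_k+v_k\|^2\le T\omega_k .
\end{equation}
Otherwise set $x_{k+1}=\hat x_k$.
\item[Step 4.] Put
\begin{equation}\label{aug}
y_k=\nabla f_{\lambda_k}(z_k)-\nabla f_{\lambda_k}(x_k)+c_kJ_k^\top\operatorname{diag}(\lambda_k)J_ks_k .
\end{equation}
Compute $\gamma_k$ from \eqref{gamma}, and let $B_k^+=\mathcal U(B_k,s_k,\gamma_k)$. Set $B_{k+1}=B_k^+$ if $\tr B_k^++\tr(B_k^+)^{-1}\le T_{k+1}$. Otherwise restart with $B_{k+1}=I$.
\item[Step 5.] Set $c_{k+1}=c_k+\min\{1,\omega_{k+1}^2/\omega_k^2\}$.
\end{description}
\end{algo}

\begin{remark}
Only $B_k^{-1}$ needs to be stored, because $B_ks_k=-J_k^\top\lambda_k$ is known and \eqref{trdet} updates $\tr B_k$. Each subproblem, or its dual, is a convex quadratic program in $m$ variables. An iteration uses two Jacobian evaluations.

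Several ingredients are adapted from earlier work. Safeguards like \eqref{safe} are standard; see \cite{GLP} for \eqref{MOP}. Step 2 regularizes the multiplier, in the spirit of stabilized SQP \cite{Wri} and its quasi-Newton version \cite{Fer}. Step 3 is a second-order correction \cite{Fle}. The last term of \eqref{aug} is the augmented Lagrangian secant term used in \cite{BTZ}. Step 5 lets us choose its weight without knowing how large a weight the problem needs.
\end{remark}

\subsection{Global convergence}

Global convergence follows from the safeguard by the usual argument. The main work, in Sect.~\ref{sec:super}, is to prove a superlinear rate for the same iteration.

\begin{theorem}\label{thm:cglobal}
Let Assumption \ref{ass:basic} hold, and put $\underline\alpha=\min\{1,(1-\sigma_1)\sigma_0^3/L\}$. Algorithm \ref{alg:2} is well defined, $f(x_{k+1})<f(x_k)$, and
\[
\sum_{k}\omega_k^2\le C_1:=\frac{4F_0}{\sigma_0\sigma_1\underline\alpha}.
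\]
Hence $\omega_k\to0$, every accumulation point is Pareto critical, and at most $C_1\varepsilon^{-2}$ iterates fail to be $\varepsilon$-critical.
\end{theorem}
\begin{proof}
We have $f_i(x_k+\alpha d_k)\le f_i(x_k)+\alpha\D(x_k,d_k)+\frac L2\alpha^2\|d_k\|^2$. By \eqref{safe}, condition \eqref{w1} holds for $0<\alpha\le2(1-\sigma_1)\sigma_0^3/L$. Thus $\alpha_k\ge\underline\alpha$. Since also $|\D(x_k,d_k)|\le\omega_k\|d_k\|$,
\begin{equation}\label{tau}
\sigma_0\sigma_1\underline\alpha\,\omega_k^2\le\tau_k\le\omega_k^2/\sigma_0 .
\end{equation}
Both outcomes of Step 3 give $f(x_{k+1})\le f(x_k)-\frac14\tau_k\one$, and summation proves the bound. Finally, $\omega_k>0$ implies $s_k\ne0$. By \eqref{gamma}, $\gamma_k^\top s_k\ge(f_{\lambda_k}(x_k)-f_{\lambda_k}(x_{k+1}))\|s_k\|^2>0$, so $B_k^+\succ0$.
\end{proof}

\subsection{Superlinear convergence analysis}\label{sec:super}

Let $x^*$ be an accumulation point of an infinite run of Algorithm \ref{alg:2}. Put $J_*=Jf(x^*)$ and
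\[
\Lambda=\{\lambda\in\Delta_m:J_*^\top\lambda=0\},\qquad
S_\lambda=\{v:\nabla f_i(x^*)^\top v=0\text{ whenever }\lambda_i>0\}.
\]
By Theorem \ref{thm:cglobal}, $\Lambda$ is a nonempty polytope and $f(x_k)\ge f(x^*)$ for all $k$.

\begin{assumption}\label{ass:local}
(i) $f$ is twice continuously differentiable near $x^*$, and for some $\nu\in(0,1]$ we have $\|\nabla^2f_i(x)-\nabla^2f_i(x^*)\|=O(\|x-x^*\|^\nu)$ for all $i\in[m]$.

(ii) $v^\top\nabla^2f_\lambda(x^*)v>0$ for every $\lambda\in\Lambda$ and every nonzero $v\in S_\lambda$.
\end{assumption}

Part (ii) is the strong second-order sufficient condition. It holds if all Hessians are positive definite, as in \cite{PS,YDT}. It can also hold on concave parts of a Pareto front. For example, it holds at the origin if $f_{1,2}(u,v)=\pm u-u^2+v^2$ near that point, although every weighted Hessian is indefinite there.

Assumptions \ref{ass:basic} and \ref{ass:local} are in force for the rest of this section. Put $e_k=x^*-x_k$ and $r_k=\|e_k\|>0$. The letter $C$ denotes a constant independent of $k$, and $\asymp$ denotes two-sided bounds with such constants. We call a sequence \emph{geometric} if it is $O(\theta^k)$ for some $\theta\in(0,1)$, and we write $\zeta_k$ for a nonnegative geometric sequence. Both $C$ and $\zeta_k$ may change between occurrences. Geometric sequences are summable. They remain geometric when raised to a positive power or multiplied by $k$ or $T_k$. By construction,
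\begin{equation}\label{apriori}
\|B_k\|\le T_k,\qquad\|B_k^{-1}\|\le T_k,\qquad0\le c_k\le k .
\end{equation}

We first prove R-linear convergence.

\begin{lemma}\label{lem:linear}
The sequence $\{r_k\}$ is geometric, $\omega_k\asymp r_k$ and $\tau_k\asymp r_k^2$. If $\lambda_i>0$ for some $\lambda\in\Lambda$, then
\begin{equation}\label{tangent}
f_i(x_k)-f_i(x^*)=O(r_k^2),\qquad\nabla f_i(x^*)^\top e_k=O(r_k^2).
\end{equation}
\end{lemma}
\begin{proof}
We claim that there is $\delta>0$ such that
\begin{equation}\label{eb}
\|x-x^*\|\le C\omega(x)\quad\text{whenever }\|x-x^*\|\le2\delta\text{ and }f(x)\ge f(x^*).
\end{equation}
Otherwise there are points $x^j\to x^*$, $x^j\ne x^*$, with $f(x^j)\ge f(x^*)$, and weights $\lambda^j\in\Delta_m$ with $\nabla f_{\lambda^j}(x^j)=o(\|x^j-x^*\|)$. Along a subsequence, $\lambda^j\to\lambda\in\Lambda$ and $(x^j-x^*)/\|x^j-x^*\|\to v$. Then $J_*v\ge0$ and $\lambda^\top J_*v=0$, so $v\in S_\lambda$. Taylor expansion at $x^j$ gives
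\[
0\ge\frac{f_{\lambda^j}(x^*)-f_{\lambda^j}(x^j)}{\|x^j-x^*\|^2}\longrightarrow\tfrac12v^\top\nabla^2f_\lambda(x^*)v>0,
\]
a contradiction.

By \eqref{safe}, \eqref{accept} and Theorem \ref{thm:cglobal}, $\|x_{k+1}-x_k\|\to0$. For large $k$, the inequality $r_k\le\delta$ therefore implies $r_{k+1}\le2\delta$, and then $r_{k+1}\le C\omega_{k+1}\le\delta$ by \eqref{eb}. Since $x^*$ is an accumulation point, $r_k\le C\omega_k$ for all large $k$. Conversely, $\omega_k\le\|\nabla f_\lambda(x_k)\|\le Lr_k$ for any $\lambda\in\Lambda$. Now \eqref{tau} gives $\tau_k\asymp r_k^2$.

Fix $\lambda\in\Lambda$ and put $\phi_k=f_\lambda(x_k)-f_\lambda(x^*)$. Then
\[
\tfrac14\tau_k\le\phi_k-\phi_{k+1}\le\phi_k\le\tfrac L2r_k^2\le C\tau_k .
\]
So $\phi_k$ decreases Q-linearly and $\phi_k\asymp r_k^2$. Finally, $0\le\lambda_i(f_i(x_k)-f_i(x^*))\le\phi_k$. This gives the first estimate in \eqref{tangent}, and Taylor expansion gives the second.
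\end{proof}

Next we show that Step 3 accepts an accurate trial point after a small correction. No rank condition on $J_*$ is used.

\begin{lemma}\label{lem:accept}
Put $\xi_k=\|z_k-x^*\|/r_k$. There is $\xi_*\in(0,1]$ such that, for all large $k$ with $\xi_k\le\xi_*$, the point $z_k+v_k$ is accepted and $r_{k+1}\le(2\xi_k+Cr_k)r_k$.
\end{lemma}
\begin{proof}
By \eqref{safe}, $\hat x_k-x^*=O(r_k)$. Fix a vertex $\lambda$ of $\Lambda$. If $\lambda_i>0$, then $f_i(\hat x_k)\le f_i(x_k)$ and \eqref{tangent} give $\nabla f_i(x^*)^\top(\hat x_k-x^*)\le Cr_k^2$. Since $J_*^\top\lambda=0$, every accumulation point of $(\hat x_k-x^*)/r_k$ lies in $S_\lambda$. Taylor expansion and Assumption \ref{ass:local}(ii) now give $f_\lambda(\hat x_k)-f_\lambda(x^*)\ge-o(r_k^2)$. As $f_\lambda(x_k)-f_\lambda(\hat x_k)\ge\tau_k\asymp r_k^2$, we obtain
\[
f_\lambda(x_k)-f_\lambda(x^*)\ge\tfrac34\tau_k
\]
for large $k$. There are finitely many vertices, so for large $k$ this holds for all $\lambda\in\Lambda$ at once. By the Farkas lemma, the system
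\[
J_*w\le f(x_k)-f(x^*)-\tfrac34\tau_k\one
\]
is solvable. Its right side is at least $-\frac34\tau_k\one$. Hoffman's bound with $w'=0$ therefore gives a solution $w_k$ with $\|w_k\|\le Cr_k^2$.

For $x$ and $x'$ within distance $O(r_k)$ of $x^*$,
\begin{equation}\label{lin}
f(x')=f(x)+J_k(x'-x)+O(r_k\|x'-x\|).
\end{equation}
Let $\xi_k\le1$ and $v=x^*+w_k-z_k$. By \eqref{lin} and $\|J_k-J_*\|=O(r_k)$,
\begin{align*}
f(z_k)+J_kv&=f(x^*)+J_*w_k+O((\xi_k+r_k)r_k^2)\\
&\le f(x_k)-\big(\tfrac34\tau_k-C(\xi_k+r_k)r_k^2\big)\one .
\end{align*}
If $\xi_*$ is small and $k$ is large, then $v$ satisfies \eqref{corr}. Hence $v_k$ exists and $\|v_k\|\le\|v\|\le(\xi_k+Cr_k)r_k$. Using \eqref{lin} again,
\[
f(z_k+v_k)\le f(x_k)-\big(\tfrac12\tau_k-C(\xi_k+r_k)r_k^2\big)\one .
\]
After decreasing $\xi_*$ if necessary, the first condition in \eqref{accept} holds. The second holds because $\|s_k+v_k\|^2=O(r_k^2)=o(\omega_k)$. Finally, $r_{k+1}\le\xi_kr_k+\|v_k\|$.
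\end{proof}

Let $\mu$ be the element of least norm in $\Lambda$. The regularization in \eqref{reg} selects this multiplier.

\begin{lemma}\label{lem:mult}
We have $\|s_k\|\le CT_kr_k$, $\|\lambda_k-\mu\|\le\zeta_k$ and
\begin{equation}\label{mono}
(s_k-e_k)^\top(B_ks_k+J_k^\top\mu)\le\zeta_kr_k^2 .
\end{equation}
\end{lemma}
\begin{proof}
Put $\rho_k=\omega_k^{3/2}\asymp r_k^{3/2}$. The optimality condition for \eqref{reg} gives $(\rho_k\lambda_k-J_ks_k)^\top(\mu-\lambda_k)\ge0$. Since $J_k^\top\lambda_k=-B_ks_k$, this is
\[
s_k^\top(B_ks_k+J_k^\top\mu)+\rho_k\|\lambda_k-\mu\|^2\le\rho_k\mu^\top(\mu-\lambda_k).
\]
Let $\bar\lambda$ be the point of $\Lambda$ nearest to $\lambda_k$. Then $\mu^\top(\mu-\bar\lambda)\le0$ by the choice of $\mu$. Using $\|\mu\|\le1$ and Hoffman's bound,
\[
\mu^\top(\mu-\lambda_k)\le\|\bar\lambda-\lambda_k\|\le C\|J_*^\top\lambda_k\|\le C(\|B_ks_k\|+r_k).
\]
Therefore
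\begin{equation}\label{vi}
s_k^\top(B_ks_k+J_k^\top\mu)+\rho_k\|\lambda_k-\mu\|^2\le C\rho_k(\|B_ks_k\|+r_k).
\end{equation}
By \eqref{apriori}, both $\|s_k\|$ and $\|B_ks_k\|$ are at most $\sqrt{T_k}\|s_k\|_{B_k}$. Also $\|J_k^\top\mu\|\le Lr_k$ and $\rho_k\le Cr_k$. Thus \eqref{vi} gives
\[
\|s_k\|_{B_k}^2+\rho_k\|\lambda_k-\mu\|^2\le C\sqrt{T_k}\,r_k\|s_k\|_{B_k}+Cr_k^2,
\]
so the left side is at most $CT_kr_k^2$. It follows that $\|s_k\|+\|B_ks_k\|\le CT_kr_k$ and that $\|\lambda_k-\mu\|^2\le CT_kr_k^{1/2}$, which is geometric. Returning to \eqref{vi},
\begin{equation}\label{half}
s_k^\top(B_ks_k+J_k^\top\mu)\le CT_kr_k^{5/2}\le\zeta_kr_k^2 .
\end{equation}

Since $f(x^*)\le f(x_k)$, we have $(J_ke_k)_i\le\frac L2r_k^2$ for every $i$. If $\mu_i>0$, then $|(J_ke_k)_i|\le Cr_k^2$ by \eqref{tangent}. If $\mu_i=0$, then $(\lambda_k-\mu)_i\ge0$. Hence
\[
-e_k^\top(B_ks_k+J_k^\top\mu)=(\lambda_k-\mu)^\top J_ke_k\le C\|\lambda_k-\mu\|r_k^2 .
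\]
Adding \eqref{half} proves \eqref{mono}.
\end{proof}

The matrix that the update approximates at iteration $k$ is
\[
G_k=\nabla^2f_\mu(x^*)+c_kP,\qquad P=J_*^\top\operatorname{diag}(\mu)J_* .
\]
Note that $G_{k+1}\succeq G_k$ and $\ker P=S_\mu$. When $G_k\succ0$, define the Dennis--Mor\'e error
\[
\epsilon_k=\frac{\|(B_k-G_k)s_k\|_{G_k^{-1}}}{\|s_k\|_{G_k}} .
\]
The next two lemmas do not require $\{c_k\}$ to be bounded.

\begin{lemma}\label{lem:trial}
Suppose that $G_{k_0}\succ0$ for some $k_0$. For all large $k$ with $\epsilon_k\le1/2$, we have $\xi_k\le C\epsilon_k+\zeta_k$.
\end{lemma}
\begin{proof}
By \eqref{tangent}, $Pe_k=O(r_k^2)$. Together with $c_k\le k$ and Assumption \ref{ass:local}(i), this gives
\[
\|J_k^\top\mu+G_ke_k\|\le C(r_k^{1+\nu}+kr_k^2)\le\zeta_kr_k,\qquad\|e_k\|_{G_k}\le Cr_k .
\]
Since $\|s_k-e_k\|\le CT_kr_k$, inequality \eqref{mono} yields $(s_k-e_k)^\top(B_ks_k-G_ke_k)\le\zeta_kr_k^2$. Put $X=\|s_k-e_k\|_{G_k}$ and write $B_ks_k-G_ke_k=G_k(s_k-e_k)+(B_k-G_k)s_k$. We obtain $X^2\le\epsilon_kX\|s_k\|_{G_k}+\zeta_kr_k^2$. Hence, with a new $\zeta_k$,
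\[
X\le\epsilon_k\|s_k\|_{G_k}+\zeta_kr_k\le\epsilon_k(X+Cr_k)+\zeta_kr_k .
\]
For $\epsilon_k\le1/2$, this gives $X\le(C\epsilon_k+\zeta_k)r_k$. Finally, $s_k-e_k=z_k-x^*$ and $G_k\succeq G_{k_0}$, so $\xi_kr_k\le CX$.
\end{proof}

We now apply the potential of Byrd and Nocedal \cite{BN} with the moving reference matrix $G_k$. Because $G_k$ increases, its movement costs only a logarithm.

\begin{lemma}\label{lem:dm}
Suppose that $G_{k_0}\succ0$ for some $k_0$. Then there are only finitely many restarts, and
\[
\sum_{k=k_0}^{N-1}\min\{1,\epsilon_k^2\}\le C+8n\ln(1+c_N)\qquad(N>k_0).
\]
\end{lemma}
\begin{proof}
Throughout the proof $k$ is large. By Lemma \ref{lem:mult}, the segment $[x_k,z_k]$ lies within distance $CT_kr_k$ of $x^*$. Assumption \ref{ass:local}(i) and \eqref{aug} give
\[
\|y_k-G_ks_k\|\le C\big((T_kr_k)^\nu+(k+1)(\|\lambda_k-\mu\|+r_k)\big)\|s_k\|\le\zeta_k\|s_k\| .
\]
Since $G_k\succeq G_{k_0}\succ0$, it follows that $\eta_k>0$. Then $m_k=O(r_k+r_{k+1})$, and so $\|\gamma_k-G_ks_k\|\le\zeta_k\|s_k\|$.

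Put $\bar s=G_k^{1/2}s_k$, $\bar\gamma=G_k^{-1/2}\gamma_k$ and $\bar B=G_k^{-1/2}B_kG_k^{-1/2}$. As $\|G_k^{-1}\|\le C$, we have $\|\bar\gamma-\bar s\|\le\zeta_k\|\bar s\|$. Define
\[
\bar a=\frac{\bar\gamma^\top\bar s}{\|\bar s\|^2},\quad
\bar b=\frac{\|\bar\gamma\|^2}{\bar\gamma^\top\bar s},\quad
\bar q=\frac{\bar s^\top\bar B\bar s}{\|\bar s\|^2},\quad
\bar t=\frac{\|\bar B\bar s\|^2}{\bar s^\top\bar B\bar s},\quad
E_k=(\bar t-\bar q)+(\bar q-1-\ln\bar q).
\]
Then $|\bar a-1|+|\bar b-1|\le\zeta_k$. Both terms of $E_k$ are nonnegative, and $\epsilon_k^2=\bar q(\bar t-\bar q)+(\bar q-1)^2$. If $E_k\le1$, then $\bar q\le4$, and so $\bar q-1-\ln\bar q\ge(\bar q-1)^2/8$. Thus in all cases
\begin{equation}\label{E}
\min\{1,\epsilon_k^2\}\le8E_k .
\end{equation}

Let $\psi_k(B)=\tr(G_k^{-1}B)-\ln\det B$. The matrix $G_k^{-1/2}B_k^+G_k^{-1/2}$ equals $\mathcal U(\bar B,\bar s,\bar\gamma)$. By \eqref{trdet} and $G_{k+1}\succeq G_k$,
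\begin{equation}\label{pot}
\psi_{k+1}(B_k^+)\le\psi_k(B_k^+)=\psi_k(B_k)+(\bar b-1-\ln\bar a)-E_k\le\psi_k(B_k)+\zeta_k-E_k .
\end{equation}
Also $\psi_{k+1}(I)\le\tr G_{k_0}^{-1}$. With or without a restart, therefore,
\[
\psi_{k+1}(B_{k+1})\le\max\{\psi_k(B_k)+\zeta_k,\ \tr G_{k_0}^{-1}\}.
\]
Since $\zeta_k$ is summable, $\psi_k(B_k)$ and $\psi_k(B_k^+)$ are bounded above.

Let $l_1,\ldots,l_n$ be the eigenvalues of $G_k^{-1/2}B_k^+G_k^{-1/2}$. Using $|\ln l|\le l-\ln l$ and $\|G_k\|\le C(1+c_k)$, we get
\[
\sum_j|\ln l_j|\le\psi_k(B_k^+)+\ln\det G_k\le C+n\ln(1+c_k).
\]
As $c_k\le k$, this gives $\tr B_k^++\tr(B_k^+)^{-1}=O(k^{n+1})=o(T_{k+1})$. So the restarts stop.

From then on $B_{k+1}=B_k^+$, and \eqref{pot} telescopes. The claim follows from \eqref{E} and the lower bound $\psi_N(B_N)\ge-\ln\det G_N\ge-C-n\ln(1+c_N)$.
\end{proof}

\begin{theorem}\label{thm:super}
Let Assumption \ref{ass:basic} hold. Suppose that an infinite run of Algorithm \ref{alg:2} has an accumulation point $x^*$ satisfying Assumption \ref{ass:local}. Then:
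\begin{itemize}
\item[(i)] The whole sequence converges to $x^*$ Q-superlinearly. More precisely,
\[
\sum_{k\ge0}\Big(\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\Big)^2<\infty,\qquad
\|x_k-x^*\|\le\Big(\frac Ck\Big)^{k/2}\|x_0-x^*\|\quad(k\ge1),
\]
where $C$ depends on the run.
\item[(ii)] If in addition $\nabla^2f_\mu(x^*)\succ0$, then $x_{k+1}=x_k+s_k+v_k$ and $B_{k+1}=B_k^+$ for all large $k$.
\end{itemize}
\end{theorem}
\begin{proof}
We show that $\{c_k\}$ is bounded. If no $G_k$ is positive definite, this follows from Finsler's lemma and Assumption \ref{ass:local}(ii).

Suppose instead that $G_{k_0}\succ0$. By Lemma \ref{lem:trial}, there is $\epsilon_*\in(0,1/2]$ such that, for large $k$, $\epsilon_k\le\epsilon_*$ implies $\xi_k\le\xi_*$. For such $k$, Lemmas \ref{lem:linear}, \ref{lem:accept} and \ref{lem:trial} give $\omega_{k+1}/\omega_k\le C\epsilon_k+\zeta_k$. If $\epsilon_k>\epsilon_*$, then $c_{k+1}-c_k\le1\le\epsilon_*^{-2}\min\{1,\epsilon_k^2\}$. In both cases,
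\[
c_{k+1}-c_k\le C\min\{1,\epsilon_k^2\}+\zeta_k .
\]
Summing and using Lemma \ref{lem:dm}, we obtain $c_N\le C+C\ln(1+c_N)$. So $\{c_k\}$ is bounded in this case too.

By Step 5, boundedness of $\{c_k\}$ implies $\sum_k(\omega_{k+1}/\omega_k)^2<\infty$. Since $\omega_k\asymp r_k$, this is the first estimate in (i). The second follows by applying the arithmetic--geometric mean inequality to $\prod_{j<k}(r_{j+1}/r_j)^2$.

For (ii), we have $G_0\succ0$. By Lemma \ref{lem:dm} and the bound on $c_k$, the restarts stop and $\epsilon_k\to0$. Lemmas \ref{lem:trial} and \ref{lem:accept} then show that the corrected point is accepted for all large $k$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have improved the global convergence theorem of \cite{YDT} in two ways.

(1) For the unchanged method, a nonincreasing lower bound $B_k\succeq a_kI$ guarantees a Pareto critical accumulation point if $\sum a_k^2=\infty$. For the usual range $\sigma_1\le1/2$, this condition on $\{a_k\}$ is also necessary.

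(2) For the corrected method, every accumulation point is Pareto critical with no hypothesis on the matrices. One matrix suffices for descent in all objectives, $O(\varepsilon^{-2})$ complexity, and Q-superlinear convergence under the strong second-order sufficient condition.

We have not decided whether $B_k\succeq aI$ alone makes every accumulation point of the unchanged method critical on nonconvex problems. Our results are theoretical, and CFQNMO has not been tested numerically.

\end{document}
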